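# Worst-Case Settling Time of a Quadrotor UAV with a Payload on a Multi-Link Cable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a quadrotor takes to calm a cable of $n\ge2$ rigid links that starts with a large energy $E$. There is no friction, disturbance, input limit or integral action, and the thrust vector is first taken as the input. Under proportional-derivative position control, the worst-case time is $O(E^{2n-2})$ for all masses and lengths. This order is attained under a length condition that holds for equal lengths. For $n\ge3$ the condition is also necessary, and we find the exact leading constant. The time is attained asymptotically by a motion in which the last link spins and barely moves the vehicle. Under the same condition, no gains in the linear swing feedback of Goodarzi, Lee and Lee give an order below $E^{n-1}$. For three or more links of equal length, in-plane rate gains of a common sign produce unbounded solutions. The lower bounds extend to the model with attitude dynamics when the attitude feedforward is exact. The order of the upper bound extends when the attitude error decays exponentially.

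## 1. Introduction

Aerial vehicles often carry loads on cables, and the swing must be removed before a load can be set down. A common model of a deformable cable is a chain of rigid links. Lee, Leok and McClamroch [2] stabilized the equilibria of such a chain on a cart. Goodarzi, Lee and Lee [1] attached it to a quadrotor and fed back the direction and angular velocity of every link. In a one-link experiment, they showed that this removes swing more effectively than position control alone.

Later work includes flatness and tracking about a reference trajectory [3], and stabilization of the linear heavy-chain equation at any prescribed rate [4]. These feedback designs rest on linear models. They do not say what happens at high energy, although aggressive motion is the reason given in [1] for modeling the cable.

This paper asks what the comparison in [1] becomes for several links and arbitrary initial states. How slow can position control be, and how much can feedback from the links help? The answer comes from motions in which one link spins horizontally while its neighbors sweep out cones. Each link above these attenuates the motion by a factor proportional to the inverse square of the spin rate.

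Similar shielding is known in lattices with damping at one end [5], [6]. The closest results concern chains of rotators. Cuneo, Eckmann and Wayne [7] proved that, when the $k$-th rotator has large speed $\nu$ and the others are slow, the mean dissipation is at least of order $\nu^{6-4k}$. They gave numerical evidence that this is sharp. Dymov, Lokutsievskiy and Sarychev [8] bounded the dissipation from below at high energy through a strict Lyapunov function. We meet the exponent of [7], but those results do not cover a cable. Rotators decouple at high energy, whereas links are coupled through their kinetic energy at every speed.

The main contribution is the exact asymptotic settling time, taken over all initial states of the spatial nonlinear model. We also show that swing feedback can drive a spinning link to unbounded energy. To our knowledge, both results are new. Two tools are borrowed: ascending chains of polynomial ideals, as used by Novikov and Yakovenko [9], and the realization of formal solutions by true ones [10], [11].

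Section 2 formulates the problem. Sections 3 and 4 treat the simplified and the full dynamic model, and Section 5 gives an example. The proofs are in the Appendix.

## 2. Dynamic Model and Problem Formulation

### 2.1. Equations of motion

The quadrotor has position $x_0\in\mathbb R^3$ and mass $m_0=m$. Link $i$ has length $l_i>0$ and direction $q_i\in\mathsf S^2$, and it carries a mass $m_i>0$ at $x_i=x_{i-1}+l_iq_i$. Gravity acts along $e=e_3$, and $\tau_i=g\sum_{a=i}^n m_a$ for $0\le i\le n$. We assume $n\ge2$ throughout.

Let $T_i$ be the tension in link $i$, which may have either sign. Set $F_i=T_iq_i$ and $F_{n+1}=0$. The translational and link equations of [1] are equivalent to

$$
m\ddot x_0=F_1+mge+u,\qquad m_i\ddot x_i=F_{i+1}-F_i+m_ige\quad(1\le i\le n),\tag{1}
$$

where $u$ is the thrust vector. Let $\gamma_i=q_i\cdot q_{i+1}$. Differentiating the length constraints twice gives

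$$
\Big(\frac1{m_{i-1}}+\frac1{m_i}\Big)T_i-\frac{\gamma_{i-1}T_{i-1}}{m_{i-1}}-\frac{\gamma_iT_{i+1}}{m_i}
=l_i\|\dot q_i\|^2-\delta_{i1}\frac{q_1\cdot u}{m},\tag{2}
$$

with $T_0=T_{n+1}=0$. If every $\gamma_i\in[-1,1]$, the quadratic form of this system is at least $T_1^2/m+\sum_{i<n}(|T_i|-|T_{i+1}|)^2/m_i$. Its determinant $\Delta$, a polynomial in the $\gamma_i$, is then positive.

### 2.2. Control system

Let $[v]=v_1+\mathrm iv_2$ be the horizontal part of a vector $v$, and identify complex numbers with horizontal vectors. The desired position is the origin. With $\omega_i=q_i\times\dot q_i$, the commanded force is

$$
A=-\tau_0e-k_xx_0-k_v\dot x_0+\sum_{i=1}^n\big(\alpha_i[q_i]+\beta_i[\omega_i\times e]\big),\tag{3}
$$

where $k_x,k_v>0$ and $\alpha_i,\beta_i\in\mathbb C$. The *simplified model* has $u=A$, and *position control* means that all $\alpha_i$ and $\beta_i$ vanish.

Real gains push the vehicle in the plane of the swing. The link feedback as printed in [1] corresponds to $\alpha_i=-\mathrm ik_{q_i}$ and $\beta_i=-\mathrm ik_{\omega_i}$. Complex gains cover both cases. The sign of the weight compensation in (3) is the one required by (1).

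### 2.3. Settling time

Define the energy

$$
H=\frac12\sum_{i=0}^nm_i\|\dot x_i\|^2+\frac12k_x\|x_0\|^2+\sum_{i=1}^n\tau_il_i(1-e\cdot q_i).\tag{4}
$$

Under position control, $\dot H=-k_v\|\dot x_0\|^2$.

Fix any $H_*>2\sum_i\tau_il_i$. This threshold lies above the inverted and folded equilibria, near which a solution can linger arbitrarily long. The *settling time* $S(E)\in[0,\infty]$ is the supremum, over initial states with $H\le E$, of the first time at which $H\le H_*$. All asymptotic statements about $S$ refer to $E\to\infty$ with the other parameters fixed.

## 3. Settling Time for the Simplified Dynamic Model

### 3.1. Spinning links

For $2\le j\le n$, let

$$
r_j=\frac{m_jl_j}{m_{j-1}+m_j},\qquad I_j=\frac{m_{j-1}m_j}{m_{j-1}+m_j}\,l_j^2 .
$$

Call link $j$ *admissible* if $r_j<l_{j-1}$ and, when $j<n$, also $l_j-r_j<l_{j+1}$. Its neighbors can then reach the axis about which it spins. If the lengths are equal, every link $j\ge2$ is admissible.

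For an admissible link, define acute cone angles by $\sin\phi_j^-=r_j/l_{j-1}$ and $\sin\phi_j^+=(l_j-r_j)/l_{j+1}$, and put

$$
\Phi_j=\tau_{j-1}\tan\phi_j^-\prod_{i=1}^{j-2}\frac{\tau_i}{m_il_i},\tag{5}
$$

$$
a_j=\alpha_{j-1}\sin\phi_j^--\alpha_j+\alpha_{j+1}\sin\phi_j^+,\qquad
b_j=\tfrac12\big(\beta_{j-1}\sin2\phi_j^-+\beta_{j+1}\sin2\phi_j^+\big).\tag{6}
$$

Terms with index $n+1$ are omitted. Let $\nu$ be the angular rate of $x_{j-1}$ about the vertical axis.

**Proposition 1.** *Let link $j$ be admissible. For any gains there is a real formal power series $\eta(\varepsilon)$, with $\eta(0)=0$, that has the following properties.*

*(i) If $\eta=0$, the closed loop has a rigidly rotating solution for every sufficiently large $|\nu|$. If $\eta$ has leading term $\eta_p\varepsilon^p$, then for each sign of $\nu$ there is a solution on a half-line of time, with $|\nu|\to\infty$ at its infinite end and*

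$$
\dot\nu=\eta_p\nu^{-p}(1+o(1)).
$$

*In both cases, as $|\nu|\to\infty$, we have $H\sim I_j\nu^2/2$ and $A\cdot e\to-\tau_0$, and all tensions are positive.*

*(ii) For arbitrary gains,*

$$
I_j\eta=(-1)^{j+1}\frac{\Phi_j\operatorname{Re}b_j}{m}\,\varepsilon^{2j-3}+O(\varepsilon^{2j-2}).\tag{7}
$$

*If $j\ge3$ and all $\alpha_i,\beta_i$ are imaginary,*

$$
I_j\eta=(-1)^{j}\frac{\Phi_j\operatorname{Im}(k_vb_j-ma_j)}{m^2}\,\varepsilon^{2j-2}+O(\varepsilon^{2j-1}).\tag{8}
$$

*Under position control,*

$$
I_j\eta=-\frac{k_v\Phi_j^2}{m^2}\,\varepsilon^{4j-5}+O(\varepsilon^{4j-4}).\tag{9}
$$

*Proof.* See Appendix A.1.

These are exact solutions, and they remain valid for links that cannot carry compression. We do not claim that they are stable.

### 3.2. Position control

**Proposition 2.** *Under position control, the following hold.*

*(i) For all masses and lengths, $S(E)=O(E^{2n-2})$.*

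*(ii) If the last link is admissible, $S(E)$ has exact order $E^{2n-2}$. If in addition $n\ge3$, then*

$$
S(E)\sim\frac{m^2I_n}{4(n-1)k_v\Phi_n^2}\Big(\frac{2E}{I_n}\Big)^{2n-2}.\tag{10}
$$

*(iii) If $n\ge3$ and the last link is not admissible, $S(E)=o(E^{2n-2})$.*

*Proof.* See Appendix A.2.

The right side of (10) is the lifetime of the spinning last link. To leading order, no other motion of the cable lasts longer. The constant depends on neither $k_x$ nor $H_*$.

### 3.3. Feedback from the links

**Proposition 3.** *The following hold, with positive constants $c$ that depend on the parameters and gains.*

*(i) Let the last link be admissible. If $0\le k\le n-1$ and $\alpha_i=\beta_i=0$ for $i>k$, then $S(E)\ge cE^{2n-2-k}$ for large $E$. For arbitrary gains, $S(E)\ge cE^{n-1}$ for large $E$.*

*(ii) If link $j$ is admissible and $(-1)^{j+1}\operatorname{Re}b_j>0$, some solution has $H\sim ct^{1/(j-1)}$ as $t\to\infty$. Such a $j$ exists whenever $n\ge3$, the lengths are equal, and the $\beta_i$ are all positive or all negative.*

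*(iii) If all $\alpha_i,\beta_i$ are imaginary, link $j\ge3$ is admissible and $k_vb_j\ne ma_j$, some solution has $H\sim ct^{2/(2j-1)}$ as $t\to\infty$.*

*Proof.* See Appendix A.3.

The reason for (ii) is that consecutive masses above a spinning link move in opposite phase. A thrust that slows one link therefore speeds up another, however small the gains are.

## 4. Extension to the Full Dynamic Model

In the full model of [1], the attitude $R\in\mathsf{SO}(3)$ is a state, and $u=-fRe$ with $f=-A\cdot Re$. The moment makes $R$ track an attitude $R_c$ with $R_ce=-A/\|A\|$. We use the moment law of [1] without its integral term, with heading direction $e_1$. We assume that its feedforward terms $\Omega_c$ and $\dot\Omega_c$ are exact along the motion. The energy is still (4).

**Proposition 4.** *(i) For large $|\nu|$, each solution in Proposition 1 lifts to the full model with $R=R_c$. Hence the lower bounds and the unbounded solutions in Propositions 2 and 3 persist.*

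*(ii) Consider position control, and fix $K,\lambda>0$. There is a constant $C$ such that, for large $E$, every solution on $[0,\infty)$ with $H(0)\le E$, $A\neq0$ and $\|Re-R_ce\|\le Ke^{-\lambda t}$ reaches $H\le H_*$ within time $CE^{2n-2}$.*

*Proof.* See Appendix A.4.

Conditions for exponential attitude tracking are given in [12].

## 5. Numerical Example

We evaluate the formulas for the example of [1]: $n=5$, $m=0.5$ kg, $m_i=0.1$ kg, $l_i=0.1$ m and $k_v=4.22$, with $g=9.81\ \mathrm{m/s^2}$. All cone angles are $30^\circ$. In SI units, $I_5=5\times10^{-4}$ and $\Phi_5\approx6.4\times10^7$. Under position control, (10) gives

$$
S(E)\sim C_5E^8,\qquad C_5\approx2.9\times10^7\ \mathrm{s/J^8}.
$$

A physical cable would lose this energy to drag much sooner. The formula shows how little of that loss is due to the controller.

The link gains of [1] are

$$
k_q=[11.01,\,6.67,\,1.97,\,0.41,\,0.069],\qquad k_\omega=[0.93,\,0.24,\,0.032,\,0.030,\,0.025].
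$$

If they act in the plane of the swing, with $\beta_i=k_{\omega_i}$, then $b_3\approx0.117>0$, and some solution has $H\sim ct^{1/2}$. If they act as printed, then $\operatorname{Im}(k_vb_3-ma_3)\approx0.29$, and some solution has $H\sim ct^{2/5}$.

Under either reading, the controller without integral action has an unbounded solution with every link in tension. This is compatible with the local analysis of [1]. It shows that, for this controller, the concluding remark of [1] about arbitrary initial conditions does not hold.

## 6. Conclusions

For a frictionless cable with an admissible last link, position control has a worst-case settling time of order $E^{2n-2}$. For $n\ge3$ the leading constant is explicit. Linear feedback of the form (3) from the upper $k$ links can lower the exponent by at most $k$, and it can create unbounded solutions. We have not shown that the bounds of Proposition 3(i) are attained for $k\ge1$, nor found the leading constant for $n=2$.

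## Appendix

### A.1. Proof for Proposition 1

**a) Equations in a rotating frame.** Write $[x_i]=y_ie^{\mathrm i\theta}$ with $y_{j-1}$ real and positive, and let $\nu=\dot\theta=1/\varepsilon$. Put

$$
z_i=e\cdot x_i,\quad d_i=z_i-z_{i-1},\quad \sigma_i=T_i/l_i,\quad p_i=(y_i-y_{i-1})/l_i,\quad c_i=d_i/l_i,
$$

with $\sigma_0=\sigma_{n+1}=0$. We seek these quantities, and $\eta=\dot\nu$, as series in $\varepsilon$. The time derivative of a series is $D=-\varepsilon\eta\vartheta$, where $\vartheta=\varepsilon\,d/d\varepsilon$. The equations of motion become

$$
m_i(-1+\mathrm i\varepsilon^2\eta+2\mathrm i\varepsilon D+\varepsilon^2D^2)y_i
=\varepsilon^2\{\sigma_{i+1}(y_{i+1}-y_i)-\sigma_i(y_i-y_{i-1})+\delta_{i0}U\},\tag{11}
$$

$$
m_iD^2z_i=\sigma_{i+1}d_{i+1}-\sigma_id_i+m_ig-\delta_{i0}(\tau_0+k_xz_0+k_vDz_0),\tag{12}
$$

$$
|y_i-y_{i-1}|^2+d_i^2=l_i^2,\tag{13}
$$

where

$$
U=-k_xy_0-k_v(\mathrm i\varepsilon^{-1}+D)y_0+\sum_i\big\{\alpha_ip_i+\beta_i\big(c_i(\mathrm i\varepsilon^{-1}+D)p_i-p_iDc_i\big)\big\}.
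$$

Multiply (11) by $\varepsilon^{-2}\bar y_i$, take imaginary parts, and sum over $i\ge j-1$. This gives the torque balance

$$
\eta(N-\vartheta N)=\sigma_{j-1}y_{j-1}\operatorname{Im}y_{j-2},\qquad
N=\sum_{i\ge j-1}m_i\big(|y_i|^2+\varepsilon\operatorname{Im}(\bar y_iDy_i)\big).\tag{14}
$$

Since $y_{j-1}$ is real and nonzero, we may replace the imaginary part of (11) at $i=j-1$ by (14). Finally, substitute $\sigma_j=\varepsilon^{-2}\tilde\sigma$ and $d_j=\varepsilon^2\tilde d$. The result is a system of $4n+3$ real equations for $4n+3$ real power series, and it contains no negative powers of $\varepsilon$.

**b) Formal solution.** At $\varepsilon=0$ the system is block triangular.

First, (11) and the $j$-th constraint give $y_i=0$ for $i\ne j-1,j$. They admit the solution

$$
y_{j-1}=r_j,\qquad y_j=r_j-l_j,\qquad\tilde\sigma=I_j/l_j^2 .
$$

This block has an invertible Jacobian. Indeed, its homogeneous linearization contains $(m_j-\tilde\sigma)\operatorname{Im}\delta y_j=0$, and $m_j>\tilde\sigma$. The constraint gives $\operatorname{Re}\delta y_j=\delta y_{j-1}$. The sum of the two real force equations then forces both to vanish, and hence $\delta\tilde\sigma=0$.

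Next, the other constraints have simple roots $d_i>0$, by admissibility. Equation (12) gives $\sigma_id_i=\tau_i$ for $i\ne j$, together with $\tilde\sigma\tilde d=\tau_j$ and $z_0=0$. Last, (14) gives $I_j\eta=0$. The full Jacobian is therefore invertible.

Every term containing $\vartheta$ carries a factor $\eta$, and $\eta(0)=0$. Thus the equations at each order $k\ge1$ involve the $k$-th coefficients only through this Jacobian. There is a unique formal solution with the above constant terms.

**c) Leading terms.** In this step, $O(h)$ denotes a multiple of $h$ in $\mathbb C[[\varepsilon]]$. Let $Y_i=\operatorname{Im}y_i$, so that $Y_{j-1}=0$. The imaginary part of (11), by downward induction on $i=j-2,\dots,1$, gives

$$
Y_i=-\varepsilon^2\frac{\sigma_i}{m_i}(1+O(\varepsilon))Y_{i-1}+O(\varepsilon\eta).
$$

We have $\sigma_i(0)=\tau_i/l_i$ for $i\le j-2$, and $\sigma_{j-1}(0)r_j=\tau_{j-1}\tan\phi_j^-$. Substitution into (14) yields

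$$
I_j\eta=(-1)^j\Phi_j\varepsilon^{2j-4}(1+O(\varepsilon))\,Y_0.\tag{15}
$$

At $\varepsilon=0$, $\sum\alpha_ip_i=a_j$ and $\sum\beta_ic_ip_i=b_j$. Hence (11) at $i=0$ gives $y_0=-\mathrm i\varepsilon b_j/m+O(\varepsilon^2)$, which proves (7).

Let $j\ge3$. The equations of the first block with $i\ge1$ are perturbed only at order $\varepsilon^2$. So the $p_i$ and $c_i$ have no terms of order $\varepsilon$, except for $p_1=-y_0/l_1+O(\varepsilon^2)$. Expanding the equation at $i=0$ one order further gives

$$
y_0=-\frac{\mathrm i\varepsilon b_j}{m}+\frac{\varepsilon^2}{m^2}\Big\{\Big(k_v+\frac{\beta_1}{l_1}\Big)b_j-ma_j\Big\}+O(\varepsilon^3).
$$

For imaginary gains, $\mathrm ib_j$ and $\beta_1b_j$ are real, and (8) follows.

Under position control, note that $Dy_i=O(\varepsilon y_i)$. Upward induction in (11) gives

$$
y_i=-\varepsilon^2\frac{\sigma_{i+1}}{m_i}(1+O(\varepsilon))y_{i+1}\qquad(0\le i\le j-2).
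$$

Therefore $y_0=(-1)^{j-1}(\Phi_j/m)\varepsilon^{2j-2}(1+O(\varepsilon))$. Since $\eta$ and $Y_1$ are $O(Y_0)$, the imaginary part of (11) at $i=0$ reads

$$
mY_0=\varepsilon k_v\operatorname{Re}y_0+O(\varepsilon Y_0).
$$

Together with (15), this proves (9).

**d) True solutions.** If $\eta=0$, the formal solution also solves the polynomial system obtained by deleting the terms with $\vartheta$. By the analytic implicit function theorem it converges, and it describes rigid rotations.

If $\eta\ne0$, we use the following special case of the realization theorem of Le Gal and Sanz Sánchez [11]. See also Kuznetsov [10].

> Let $\xi$ be a real analytic vector field near $0\in\mathbb R\times\mathbb R^d$, with $\xi(0)=0$. Let $\Gamma(\varepsilon)=(\varepsilon,\zeta(\varepsilon))$ be a formal curve through $0$ such that $\xi\circ\Gamma=h\,\Gamma'$ for a nonzero series $h$. Then, for each sign of $\varepsilon$, some trajectory tends to $0$ in forward or backward time, with $\varepsilon$ of that sign, and has $\zeta$ as its asymptotic expansion to all orders.

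Take as coordinates $\varepsilon$, the positions $x_i$ and the scaled velocities $\varepsilon\dot x_i$, with all vectors rotated by $-\theta$ about the vertical axis. The rotated vectors lie on an analytic manifold that is independent of $\varepsilon$. By (2), the quantities $\varepsilon^2T_i$, $\varepsilon^2\ddot x_i$ and $\varepsilon^2\dot\nu$ are analytic in these coordinates, including at $\varepsilon=0$.

With $\theta$ as time, the closed loop thus defines an analytic vector field $\xi$. The formal solution gives a curve $\Gamma$ with $\xi\circ\Gamma=-\varepsilon^3\eta\,\Gamma'$, so the theorem applies.

Along the resulting trajectory, each analytic function of the coordinates has the expansion obtained by substituting $\Gamma$. This gives the stated behavior of $\dot\nu$, $H$, $A\cdot e$ and the tensions. Physical time is recovered from $dt=\varepsilon\,d\theta$. Since $p\ge1$, the limit $|\nu|\to\infty$ takes infinite time. ∎

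### A.2. Proof for Proposition 2

If the last link is admissible, take the solution given by (9) with $j=n$, and start it where $H=E$. Integrating the equation for $\dot\nu$ shows that it needs the time in (10), up to a factor $1+o(1)$, to reach $H_*$. This proves the lower bounds, including for $n=2$. We now prove the upper bounds.

**a) Rescaled dynamics.** Here $\varepsilon>0$ is a constant. Let a prime denote differentiation in the fast time $s=(t-t_0)/\varepsilon$, and put

$$
V_i=\varepsilon\dot x_i,\qquad Z=(\varepsilon,x_0,q_1,\dots,q_n,V_0,\dots,V_n).
$$

Then $\varepsilon'=0$, $x_0'=V_0$, $l_iq_i'=V_i-V_{i-1}$ and $V_i'=\varepsilon^2\ddot x_i$. By (1) and (2), this is a system $Z'=X(Z)$ whose components belong to the ring $\mathcal A=\mathbb R[Z,1/\Delta]$. The scaled tensions $\varepsilon^2T_i$ also belong to $\mathcal A$. This ring is Noetherian and is closed under differentiation along $X$.

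**Lemma 1.** *Suppose that solutions $Z_k$ converge uniformly on $[0,\ell]$ to a solution $Z_\infty$ along which $\Delta\ne0$. Let $h\in\mathcal A$ and $\rho_k>0$, and suppose that $\psi_k=h(Z_k)/\rho_k$ is bounded in $L^2(0,\ell)$. Then a subsequence of $\psi_k$ converges with all derivatives. Its limit solves*

$$
\psi^{(N)}=\sum_{a<N}\lambda_a(Z_\infty)\psi^{(a)}
$$

*for some $N\ge1$ and $\lambda_a\in\mathcal A$.*

*Proof.* The ideals $(h,Xh,\dots,X^ah)$ stabilize, so $X^Nh=\sum_{a<N}\lambda_aX^ah$ for some $N$. Thus $\psi_k$ solves a linear equation with coefficients $\lambda_a(Z_k)$, which converge with all derivatives. The standard fundamental solutions converge in the same sense to $N$ linearly independent functions. Their Gram matrices are therefore uniformly positive definite for large $k$. The $L^2$ bound then bounds the initial values of $\psi_k,\dots,\psi_k^{(N-1)}$, and we extract a subsequence along which these converge. ∎

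**b) Motions with little dissipation.**

**Lemma 2.** *Fix $\ell>0$. Consider a sequence of solutions on $0\le s\le\ell$ such that $\varepsilon\to0$, $\varepsilon^2H\to I_n/2$ and $x_0\to0$ uniformly. Suppose that*

$$
\frac1\ell\int_0^\ell\|\varepsilon^{2-2n}V_0\|^2ds\to\Lambda<\infty .
$$

*Then $\Lambda>0$. If $n\ge3$, the last link is admissible and $\Lambda\ge\kappa(\ell)\Phi_n^2/m^2$, where $\kappa$ depends only on $n$ and $\ell$, and $\kappa(\ell)\to1$ as $\ell\to\infty$.*

*Proof.* All limits are taken along subsequences and hold with all derivatives. The states $Z$ are bounded, so they converge to a solution $Z_\infty$. By Lemma 1, $\varepsilon^{2-2n}V_0\to W_0$ for some $W_0$.

*The upper links.* Put $P_i=F_i-\tau_ie-k_xx_0$. By (1),

$$
P_1=m\varepsilon^{-2}V_0'+k_v\varepsilon^{-1}V_0,\qquad P_{i+1}=P_i+m_i\varepsilon^{-2}V_i'.
$$

We claim that, for $1\le i\le n-1$, there are limits

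$$
\varepsilon^{-2(n-i)}V_{i-1}\to W_{i-1},\qquad\varepsilon^{-2(n-i-1)}P_i\to m_{i-1}W_{i-1}'.\tag{16}
$$

This holds for $i=1$. Suppose it holds for some $i\le n-2$. Then $F_i\to\tau_ie$, so $q_i\to\pm e$ and $T_i\to\pm\tau_i$. We have

$$
V_i=V_{i-1}+\frac{l_i}{T_i}(\mathrm{Id}-q_iq_i^T)F_i',\qquad F_i'=k_xV_0+P_i'.
$$

Dividing by $\varepsilon^{2(n-i-1)}$ gives the first limit in (16) for $i+1$, with

$$
W_i=\pm\frac{l_im_{i-1}}{\tau_i}[W_{i-1}''].\tag{17}
$$

The second limit follows from the formula for $P_{i+1}$. In particular, $V_0,\dots,V_{n-2}\to0$, and

$$
F_{n-1}\to F:=\tau_{n-1}e+m_{n-2}W_{n-2}'.
$$

*The last two links.* Since $\varepsilon^2F_{n-1}\to0$, the last two masses move as a free dumbbell in the limit. Thus $q_n$ moves along a great circle at constant speed, and $w=l_{n-1}q_{n-1}+r_nq_n$ is affine in $s$.

The identity $\|w-r_nq_n\|^2=l_{n-1}^2$ extends to all real $s$ by analyticity, so $w$ is constant. The energy normalization gives $\|q_n'\|=1$. The same identity shows that $w\cdot q_n$ is constant. It has zero mean over a period, so

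$$
w\cdot q_n=0,\qquad\|w\|^2+r_n^2=l_{n-1}^2 .
$$

In particular, $q_{n-1}$ is not constant. If $\Lambda=0$, all $W_i$ vanish and $F=\tau_{n-1}e$. This is impossible because $F$ is parallel to $q_{n-1}$. Hence $\Lambda>0$.

*The spin axis is vertical.* Let $n\ge3$. By (17), $W_{n-2}$ is horizontal. The limit $T=F\cdot q_{n-1}$ of $T_{n-1}$ therefore satisfies

$$
T(s)\,e\cdot q_{n-1}(s)=\tau_{n-1}.\tag{18}
$$

Apply Lemma 1 with $h=\varepsilon^2T_{n-1}$ and $\rho=\varepsilon^2$. Then $T$ solves a linear equation with coefficients $\lambda_a(Z_\infty(s))$. The components of $Z_\infty$ are trigonometric polynomials, so these coefficients are holomorphic on $\mathbb C$ outside the discrete zero set of $\Delta(Z_\infty(s))$.

Suppose that $e\cdot q_n\not\equiv0$. Then $e\cdot q_{n-1}$ is a constant plus a nonzero sinusoid, and it has a zero $s_*\in\mathbb C$. At $s_*$,

$$
\gamma_i=\pm1\quad(i\le n-3),\qquad\gamma_{n-2}=0,\qquad\gamma_{n-1}=-r_n/l_{n-1}.
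$$

These values all lie in $[-1,1]$, so $\Delta(Z_\infty(s_*))\ne0$. We can therefore continue $T$ analytically to $s_*$ along a path that avoids the zeros of $\Delta$. The identity (18) persists along the path and gives $0=\tau_{n-1}$, a contradiction.

Thus $q_n$ is horizontal and $w$ is vertical. By (18), $w\ne0$, so $r_n<l_{n-1}$ and the last link is admissible.

*The amplitude.* It follows that $m_{n-2}W_{n-2}'=[F]=\pm\tau_{n-1}\tan\phi_n^-\,[q_n]$. With (17), this gives

$$
[W_0]^{(2n-3)}=\pm\frac{\Phi_n}{m}[q_n].
$$

Hence $[W_0]$ equals $ce^{\pm\mathrm is}$, with $|c|=\Phi_n/m$, plus a polynomial of degree at most $2n-4$. Let $L_a$ be the orthonormal Legendre polynomials on $[0,1]$. Orthogonal projection gives the stated bound on $\Lambda$, with

$$
\kappa(\ell)=1-\sum_{a=0}^{2n-4}\Big|\int_0^1e^{\mathrm i\ell v}L_a(v)\,dv\Big|^2 .
$$

This tends to $1$ by the Riemann–Lebesgue lemma. ∎

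**c) Energy loss.** Consider a sequence of solutions with $H(0)=E\to\infty$, and let $t_1=E^{1/4}$. Suppose that, for some $\delta\ge0$,

$$
\frac1{t_1}\int_0^{t_1}k_v\|\dot x_0\|^2dt\le(\delta+o(1))E^{3-2n}.
$$

Then $H/E\to1$ on $[0,t_1]$. By the Cauchy–Schwarz inequality, $x_0$ varies by $O(E^{-1/4})$ on this interval. Summing (1) gives

$$
\sum_im_i\ddot x_i=-k_xx_0-k_v\dot x_0 .
$$

Integrate this against $t_1^{-1}\chi(t/t_1)$, where $\chi$ is a smooth bump on $(0,1)$ with integral one. Since all $x_i-x_0(0)$ are bounded, integration by parts shows that the weighted mean of $x_0$ is $O(1/t_1)$. Thus $x_0\to0$ uniformly.

Set $\varepsilon^2=I_n/(2E)$. Divide $[0,t_1]$ into intervals of length $\ell\varepsilon$, discarding the remainder, and select one with the least dissipation. Along a subsequence, Lemma 2 applies there with

$$
\Lambda\le\frac{\delta}{k_v}\Big(\frac2{I_n}\Big)^{2n-3}.
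$$

Hence $\delta>0$. If $n\ge3$, the last link is admissible, and letting $\ell\to\infty$ gives

$$
\delta\ge\delta_*:=\frac{k_v\Phi_n^2}{m^2}\Big(\frac{I_n}2\Big)^{2n-3}.
$$

By contraposition, there is $E_0=E_0(\delta)$ such that every solution with $H(0)=E\ge E_0$ satisfies

$$
H(E^{1/4})\le E-\delta E^{1/4}E^{3-2n}.\tag{19}
$$

This holds for the following values of $\delta$:

- some $\delta>0$, for all masses and lengths;
- every $\delta<\delta_*$, if $n\ge3$ and the last link is admissible;
- every $\delta>0$, if $n\ge3$ and the last link is not admissible.

**d) Settling time.** Let $0<\delta'<\delta$. After increasing $E_0$, (19) implies

$$
H(E^{1/4})^{2n-2}\le E^{2n-2}-(2n-2)\delta'E^{1/4}.
$$

Iterating, we reach $H\le E_0$ within time $E^{2n-2}/((2n-2)\delta')$.

It remains to pass from $E_0$ to $H_*$. Suppose that $H$ is constant on a time interval. By analyticity, $x_0$ is then constant for all $t\ge0$. The summed equation and the boundedness of the $x_i$ give $x_0=0$. Then $F_1=\tau_1e$, so $q_1=\pm e$ and $x_1$ is constant. Repeating this down the cable shows that the solution is an equilibrium, with $H<H_*$.

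The energy lost in unit time is therefore a positive continuous function on the compact set $\{H_*\le H\le E_0\}$, and this set is crossed in bounded time. The three choices of $\delta$ prove (i), (ii) and (iii), since (10) equals $E^{2n-2}/((2n-2)\delta_*)$. ∎

### A.3. Proof for Proposition 3

Take $j=n$ in Proposition 1. If $\eta=0$, or if $|\nu|$ grows along one of the resulting solutions, then $S(E)=\infty$ for large $E$. Otherwise, integration gives $S(E)\ge cE^{(p+1)/2}$. By (7), $p\ge2n-3$, which proves the bound for arbitrary gains and the case $k=n-1$. The case $k=0$ follows from (9).

Let $1\le k\le n-2$, and let $o_i$ be the order of vanishing of the series $y_i$. Equation (11) gives

$$
o_0\ge1+\min_{1\le i\le k}o_i,\qquad o_i\ge2+\min(o_{i-1},o_{i+1})\quad(1\le i\le n-2).
$$

For $k\le i\le n-1$, a finite minimum of $o_0,\dots,o_i$ cannot be attained at an index below $i$. So this minimum equals $o_i$, and it follows that $o_i\ge2+o_{i+1}$ for $k\le i\le n-2$.

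Since $o_{n-1}=0$, we obtain $o_0\ge1+o_k\ge2(n-1-k)+1$. By (15), $p\ge4n-5-2k$, which proves (i).

Under the hypothesis of (ii), (7) gives $p=2j-3$ and $\eta_p>0$. Thus $\nu^{2j-2}$ grows linearly in time. For equal lengths, take $j=3$ if the $\beta_i$ are positive and $j=2$ if they are negative.

Under the hypothesis of (iii), (8) gives the even order $p=2j-2$. Choose $\nu$ with the sign of $\eta_p$. Then $|\nu|^{2j-1}$ grows linearly in time. In both cases, $H\sim I_j\nu^2/2$ gives the stated rate. ∎

### A.4. Proof for Proposition 4

For large $|\nu|$ we have $A\cdot e\ne0$. So $A$ is nonzero and not parallel to $e_1$, and $R_c$ is defined. With exact feedforward, $R=R_c$ solves the attitude equation, and then $u=A$. This proves (i).

For (ii), we have $\|u-A\|\le Ke^{-\lambda t}\|A\|$ and $\|A\|\le C(1+H)^{1/2}$. Thus $\dot H\le Ce^{-\lambda t}(1+H)$, and $H\le CE$ for all time.

Express the simplified vector field in the variables $x_0,q_i,\dot x_i$, using (2). Consider the convex set where $\|q_i\|\le1$ and $\|x_0\|,\|\dot x_i\|\le C\sqrt E$. On it, $\Delta$ is bounded below, and the field has Lipschitz constant $O(E)$.

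Take any interval of length $O(E^{1/4})$ that starts after time $E^{3/2}$. Compare the solution on it with the simplified solution from the same state. By Gronwall's inequality, they differ by at most

$$
CE^{3/4}\exp(CE^{5/4}-\lambda E^{3/2}),
$$

which is smaller than every power of $1/E$. Hence (19) and the unit-time loss in A.2(d) remain valid with smaller constants. The iteration in A.2(d) reaches $H_*$ by time $E^{3/2}+O(E^{2n-2})$, which is $O(E^{2n-2})$ since $n\ge2$. ∎
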